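\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Three-Halves Law for Hypergradient Scarcity\\ in Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a graph is learned from a few labelled nodes, most edges receive almost no gradient. For graph neural networks, this \emph{gradient scarcity} comes from a finite receptive field. For Laplacian regularization, it has been explained by a decay with the distance to the labels, at a rate set by a spectral gap. We prove that scarcity requires neither distance nor a gap. On every undirected weighted graph, and for every placement of labels in $[0,1]$, the prediction $Y_u$ at any node satisfies
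\[
\sum_{e}\Big|\frac{\partial Y_u}{\partial \log A_e}\Big|^{3/2}\le Y_u(1-Y_u),
\]
where $A_e$ is the weight of edge $e$. The exponent and the constant are optimal. In particular, the $k$-th largest hypergradient is $O(k^{-2/3})$ on every graph. The worst-case condition number of label propagation on $n$ nodes, and of hitting probabilities of reversible Markov chains, is of order $n^{1/3}$. We deduce that gradient descent effectively learns a number of edges that does not grow with the graph, and that the model has a finite effective receptive field. Finally, learning all log-weights within a unit $\ell_r$ ball takes $O(\log n)$ outer labels when $r<3$, and can take polynomially many when $r>3$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{abels} are costly, and graph-based Semi-Supervised Learning (SSL) saves on them by assuming that linked nodes tend to agree. Its predictions are only as good as the edge weights, and observed weights are rarely the right ones. A natural response is to learn them by bilevel optimization \cite{franceschi}: an inner problem predicts labels from the graph, and an outer problem adjusts the graph to improve these predictions.

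This approach suffers from \emph{gradient scarcity}. With a Graph Neural Network (GNN), edges outside the receptive fields of the labelled nodes get no gradient \cite{fatemi}. Ghanem, Vaiter and Keriven \cite{ghanem} extended this fact to bilevel optimization and asked whether an infinite receptive field removes the problem. For Laplacian regularization, they bounded the hypergradient of an edge by a quantity that decays exponentially with its distance to the labels.

Their bound, which they found loose in experiments, does not settle the question. Its decay factor per hop is at least one minus the fraction of labelled nodes, so it weakens as labels become rare. It also suggests that scarcity could be escaped by shrinking the diameter or spreading the labels. We show that no choice of undirected graph or of labels can give a substantial hypergradient to more than a bounded number of edges, and we find the exact law behind this limit.

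\subsection{Semi-Supervised Learning}

Let $\mathcal G=(V,E)$ be an undirected graph with $n$ nodes and weights $A_e>0$. Each node $i$ of a training set $V_{tr}$ has a label $y_i\in[0,1]$. We only assume that $V_{tr}$ meets every connected component. For $\lambda>0$, Laplacian regularization predicts
\begin{equation}\label{eq:inner}
Y=\argmin_{Y\in\R^V}\ \frac1{|V_{tr}|}\sum_{i\in V_{tr}}(Y_i-y_i)^2+\frac{\lambda}{|E|}\sum_{\{i,j\}\in E}A_{ij}(Y_i-Y_j)^2 .
\end{equation}
With $\beta=|E|/(\lambda|V_{tr}|)$, the optimality conditions are
\begin{equation}\label{eq:opt}
Y_i-y_i+\frac1\beta\sum_jA_{ij}(Y_i-Y_j)=0\quad(i\in V_{tr}),\qquad \sum_jA_{ij}(Y_i-Y_j)=0\quad(i\notin V_{tr}).
\end{equation}
We also allow $\beta=\infty$, which is label propagation with \emph{hard labels} \cite{zhu}. Then $Y_u$ is the expected label at the first training node hit by the weighted random walk from $u$. In all cases $Y\in[0,1]^V$, by the maximum principle.

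\subsection{Bilevel optimization for graph learning}

We write $\theta_e=\log A_e$, with one parameter per undirected edge, and
\[
\partial_e=\frac{\partial}{\partial\theta_e}=A_e\frac{\partial}{\partial A_e},\qquad \nabla=(\partial_e)_{e\in E}.
\]
These derivatives do not depend on the unit in which weights are measured. Given a second labelled set $V_{out}$, the outer problem minimizes
\begin{equation}\label{eq:outer}
F_{out}(\theta)=\frac1{|V_{out}|}\sum_{u\in V_{out}}\ell\big(Y_u(\theta),y_u\big).
\end{equation}
The loss $\ell$ is $C^1$ in its first argument, with derivative bounded in absolute value by $G$ on $[0,1]$. For the square loss, $G=2$. The vector $\nabla F_{out}$ is the \emph{hypergradient}. Since $E$ is arbitrary, this covers edge refinement, refinement of a power of the observed graph, and full learning \cite{ghanem}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

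\subsection{Contributions}

\textbf{We prove that hypergradient scarcity holds on every undirected graph}: the $\ell_{3/2}$ norm of the hypergradient is at most $2G/5$ (Theorem~\ref{thm:main}). \textbf{We show that this law is optimal}, and determine up to constants the largest total gradient that $k$ edges can receive, for every range of weights (Theorem~\ref{thm:mass}).

\textbf{We then derive the consequences for learning.} After gradient descent with a given total step size, all but a bounded number of edges can be reset to their initial weights with little effect on any prediction (Theorem~\ref{thm:reset}). Under random weights, each prediction essentially depends on a bounded set of edges (Theorem~\ref{thm:junta}). \textbf{Scarcity also limits overfitting, up to a sharp threshold}: the number of labels needed to learn within an $\ell_r$ ball passes from at most logarithmic to polynomial at $r=3$ (Theorem~\ref{thm:threshold}). Last, we show that the law extends to $p$-Laplacians and fails for directed weights.

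\section{Related work}

Fatemi et al.\ \cite{fatemi} identified gradient scarcity under the name of supervision starvation, and Lu et al.\ \cite{lu} related it to the sparsification of the learned graph. Both works rely on the finite depth of GNNs. The closest result to ours is the Laplacian bound of \cite{ghanem}. It controls one edge at a time, through distances and the extreme eigenvalues of the inner problem. Our bound controls all edges together and involves no graph parameter. It does not say where the supervised edges are, so the two results are complementary.

Our question is also one of perturbation theory. For general Markov chains on $n$ states, relative perturbations are amplified by a factor at most linear in $n$ \cite{ocinneide}, and finer bounds depend on hitting statistics of the chain \cite{thiede}. Guha \cite[Theorem~23]{guha} bounds the change of a harmonic prediction under relative errors in the weights, with a factor that depends on an effective resistance. The localization of electrical flows \cite{schild,gurel} is a graph-independent estimate of another kind: it bounds the spectral norm of the entrywise absolute value of the symmetrized transfer current matrix, with a logarithmic dependence on $n$. Rossignol \cite{rossignol} proves noise stability for effective resistances. These are monotone in each weight, which predictions are not.

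Several ingredients of our proofs are known. Lemma~\ref{lem:var} is the usual variance decomposition of a martingale. Chiclana \cite{chiclana} combines such an identity with a logarithmic estimate on the Green function to study hitting times, and the logarithmic upper bound in Theorem~\ref{thm:mass} is a truncated version of that argument. Subdividing edges along level sets is a standard device for electrical networks, for which we refer to \cite{lyons}. Identity \eqref{eq:energy} is the classical formula for the energy distance \cite{szekely}. The proof of Theorem~\ref{thm:junta} follows Friedgut's method \cite{friedgut}, which Austin \cite{austin} carried over to continuous variables. An exponent $1/3$ also governs the coin problem for branching programs \cite{braverman}, which are acyclic, and our extremal graph is a reversible analogue of a counting program. To our knowledge, the inequality for squared currents (Lemma~\ref{lem:key}), the three-halves law and the order $n^{1/3}$ for reversible chains are new.

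\section{Hypergradient scarcity on arbitrary graphs}\label{sec:main}

We now state the main result.

\begin{theorem}[Three-halves law]\label{thm:main}
For every graph, all weights and labels, every $\beta\in(0,\infty]$ and every $u\in V$,
\begin{equation}\label{eq:law}
\sum_{e\in E}|\partial_eY_u|^{3/2}\le Y_u(1-Y_u).
\end{equation}
Consequently, with $c_0=4^{-2/3}<2/5$,
\begin{equation}\label{eq:cons}
\|\nabla F_{out}\|_{3/2}\le c_0G
\qquad\text{and}\qquad
\|Y(\theta)-Y(\theta')\|_\infty\le c_0\|\theta-\theta'\|_3 ,
\end{equation}
and the $k$-th largest of the numbers $|\partial_eF_{out}|$ is at most $c_0Gk^{-2/3}$.
\end{theorem}

For example, no graph has more than $250$ edges with $|\partial_eY_u|\ge0.01$. The constant in \eqref{eq:law} is optimal: if $u$ is joined by two unit edges to hard labels $0$ and $1$, both sides equal $1/4$. Optimality of the exponent is shown in Section~\ref{sec:mass}.

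The hypergradient bound also holds for one-hot labels, with no dependence on the number of classes. Indeed, by linearity, the inner product of the vector prediction with a fixed vector $v$ is a scalar prediction whose labels are entries of $v$. It suffices to take for $v$ the gradient of the outer loss at $u$, and for $G$ a bound on $\max v-\min v$.

The proof has three steps. We first write $|\partial_eY_u|$ as the product of a current $f_e$ and a voltage drop $d_e$. We then bound $\sum f_ed_e^2$, and finally $\sum f_e^2d_e$, which is the main step.

\subsection{The gradient as a current times a voltage drop}

A \emph{network} is a finite graph with conductances $c_e>0$ and a set $B$ of terminals that meets every component. Its Laplacian is $(L\phi)(x)=\sum_{x'}c_{xx'}(\phi(x)-\phi(x'))$. We fix a function $h$ with values in $[0,1]$ such that $Lh=0$ outside $B$, and a node $u\notin B$.

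Problem \eqref{eq:opt} has this form with $h=Y$ on $V$. If $\beta<\infty$, attach to each $i\in V_{tr}$ a new terminal of value $y_i$ by an edge of conductance $\beta$. If $\beta=\infty$, take $B=V_{tr}$; the theorem is then trivial for $u\in V_{tr}$.

Let $g$ be the Green function, defined by $g=0$ on $B$ and $Lg=\one_u$ outside $B$. By the maximum principle, $0\le g\le g(u)$. Name the ends $e^+,e^-$ of each edge so that $g(e^+)\ge g(e^-)$, and set
\[
f_e=c_e\big(g(e^+)-g(e^-)\big),\qquad d_e=|h(e^+)-h(e^-)|,\qquad \bar g_e=g(e^+)+g(e^-).
\]
We will repeatedly sum by parts:
\begin{equation}\label{eq:parts}
\langle\phi,L\psi\rangle=\sum_ec_e\big(\phi(e^+)-\phi(e^-)\big)\big(\psi(e^+)-\psi(e^-)\big)=\langle L\phi,\psi\rangle .
\end{equation}
Since $Lg$ sums to zero and is nonpositive on $B$, we have $Lg=\one_u-\omega$ for a probability measure $\omega$ on $B$. Let $Z$ be the value of $h$ at a terminal drawn from $\omega$. For every $\psi:\R\to\R$,
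\begin{equation}\label{eq:green}
\langle g,L(\psi\circ h)\rangle=\psi(h(u))-\E\psi(Z),
\end{equation}
and in particular $\E Z=h(u)$. Summing $Lg$ over $\{g>t\}$ gives
\begin{equation}\label{eq:cut}
\sum_{e:\ g(e^-)\le t<g(e^+)}f_e=1\qquad\text{for }0\le t<g(u).
\end{equation}
Hence $f_e\le1$ for every edge.

\begin{lemma}\label{lem:grad}
With the terminal values held fixed, $|\partial h(u)/\partial\log c_e|=f_ed_e$.
\end{lemma}
\begin{proof}
Let $\dot h$ be the derivative of $h$, and $L_e$ the Laplacian of the single edge $e$. Then $\dot h=0$ on $B$ and $L\dot h=-L_eh$ outside $B$. Since $g$ also vanishes on $B$,
\[
\dot h(u)=\langle Lg,\dot h\rangle=\langle g,L\dot h\rangle=-\langle g,L_eh\rangle=-f_e\big(h(e^+)-h(e^-)\big).\qedhere
\]
\end{proof}

\subsection{Squared voltage drops}

\begin{lemma}\label{lem:var}
We have $\sum_ef_ed_e^2\le\sum_ec_e\bar g_ed_e^2=\Var Z$.
\end{lemma}
\begin{proof}
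The inequality holds because $g\ge0$. For $x\notin B$, the equation $(Lh)(x)=0$ gives $L(h^2)(x)=-\sum_{x'}c_{xx'}(h(x)-h(x'))^2$. The equality is then \eqref{eq:green} with $\psi(z)=z^2$.
\end{proof}

\subsection{Squared currents}

The next lemma exchanges the roles of $f_e$ and $d_e$. We follow the distribution of $h$ along the level sets of $g$. This distribution can only spread as the level decreases, and each edge is charged to the increase of its spread.

\begin{lemma}\label{lem:key}
If $Z'$ is an independent copy of $Z$, then $\sum_ef_e^2d_e\le\frac12\E|Z-Z'|$.
\end{lemma}
\begin{proof}
\emph{Step 1: layering.} For $0<\alpha<1$, replace an edge $e$ by a path $e^+,x,e^-$ with conductances $c_e/\alpha$ and $c_e/(1-\alpha)$. Extend each $\phi\in\{g,h\}$ by $\phi(x)=(1-\alpha)\phi(e^+)+\alpha\phi(e^-)$. Then $Lg$ and $Lh$ vanish at $x$ and are unchanged elsewhere. Both new edges carry the current $f_e$, and their drops add up to $d_e$. Thus neither side of the claim changes.

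By subdividing at all values of $g$, we may assume that the network is \emph{layered}: $g$ takes the values $g(u)=t_0>\dots>t_Q=0$, and every edge with $f_e>0$ joins two consecutive levels. Let $E_j$ be the set of edges between the levels $t_{j-1}$ and $t_j$, and put
\[
\mu_j^{+}=\sum_{e\in E_j}f_e\,\delta_{h(e^+)},\qquad \mu_j^{-}=\sum_{e\in E_j}f_e\,\delta_{h(e^-)} .
\]
These are probability measures by \eqref{eq:cut}. At each node, $Lg$ is the outgoing current minus the incoming current. Therefore $Lg=\one_u-\omega$ gives
\begin{equation}\label{eq:chain}
\mu_1^+=\delta_{h(u)},\qquad \mu_j^-=\mu_{j+1}^+\quad(j<Q),\qquad \mu_Q^-=\text{law of }Z .
\end{equation}

\emph{Step 2: convex order.} Let $\psi$ be convex. By Jensen's inequality, $L(\psi\circ h)\le0$ outside $B$. The function $\phi=(t_{j-1}-t_j)\one_{\{g>t_j\}}$ is nonnegative and vanishes on $B$. By \eqref{eq:parts},
\begin{equation}\label{eq:convex}
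\int\psi\,d\mu_j^+-\int\psi\,d\mu_j^-=\langle\phi,L(\psi\circ h)\rangle\le0 .
\end{equation}

\emph{Step 3: telescoping.} For probability measures $\mu,\nu$ on $[0,1]$ with distribution functions $F_\mu,F_\nu$, let
\[
\Gamma(\mu,\nu)=\iint|z-z'|\,d\mu(z)\,d\nu(z')=\int_0^1\big(F_\mu+F_\nu-2F_\mu F_\nu\big).
\]
The second expression shows that
\begin{equation}\label{eq:energy}
2\int_0^1(F_\mu-F_\nu)^2=2\Gamma(\mu,\nu)-\Gamma(\mu,\mu)-\Gamma(\nu,\nu).
\end{equation}
Apply \eqref{eq:convex} to the convex function $\psi(z)=\int|z-z'|\,d\mu_j^-(z')$. This gives $\Gamma(\mu_j^+,\mu_j^-)\le\Gamma(\mu_j^-,\mu_j^-)$. Hence $\Delta_j=F_{\mu_j^+}-F_{\mu_j^-}$ satisfies
\[
2\int_0^1\Delta_j^2\le\Gamma(\mu_j^-,\mu_j^-)-\Gamma(\mu_j^+,\mu_j^+).
\]
Summing over $j$ with \eqref{eq:chain}, we obtain for every layered network
\begin{equation}\label{eq:tele}
\sum_j\int_0^1\Delta_j^2\le\tfrac12\E|Z-Z'| .
\end{equation}

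\emph{Step 4: removing cancellations.} Let $I_e$ be the open interval between $h(e^+)$ and $h(e^-)$, and let $s_e$ be the sign of $h(e^-)-h(e^+)$. Almost everywhere, $\Delta_j=\sum_{e\in E_j}s_ef_e\one_{I_e}$. Thus
\begin{equation}\label{eq:expand}
\int_0^1\Delta_j^2=\sum_{e\in E_j}f_e^2d_e+\sum_{e\ne e'\in E_j}s_es_{e'}f_ef_{e'}\,|I_e\cap I_{e'}| .
\end{equation}
Suppose the layered network has $K$ edges. Cut each edge with $f_e>0$ into $m$ equal pieces, so that each layer splits into $m$ sublayers. Apply \eqref{eq:tele} and \eqref{eq:expand} to this finer layered network. The diagonal terms still add up to $\sum_ef_e^2d_e$.

A negative cross term comes from two edges $e,e'$ of the same original layer, with $s_e=1$ and $s_{e'}=-1$ up to order, whose pieces have overlapping intervals in some sublayer. Let $z_e(t)$ and $z_{e'}(t)$ be the interpolated values of $h$ on these edges at level $t$. The overlap forces $z_e<z_{e'}$ at the top of the sublayer and $z_e>z_{e'}$ at its bottom. Since $z_e-z_{e'}$ is affine, this happens in at most one sublayer. There are therefore at most $K^2$ negative terms, each of size at most $1/m$, and
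\[
\sum_ef_e^2d_e-\frac{K^2}{m}\le\tfrac12\E|Z-Z'| .
\]
Letting $m\to\infty$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $Z\in[0,1]$ has mean $h(u)$, we have $\Var Z\le h(u)(1-h(u))$. Its distribution function $F$ satisfies $\int_0^1F=1-h(u)$, so Jensen's inequality gives
\[
\tfrac12\E|Z-Z'|=\int_0^1F(1-F)\le h(u)(1-h(u)).
\]
By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:var} and~\ref{lem:key}, every network satisfies
\begin{equation}\label{eq:network}
\sum_e(f_ed_e)^{3/2}\le\Big(\sum_ef_ed_e^2\Big)^{1/2}\Big(\sum_ef_e^2d_e\Big)^{1/2}\le h(u)(1-h(u)).
\end{equation}
With Lemma~\ref{lem:grad} this is \eqref{eq:law}, and it gives $\|\nabla Y_u\|_{3/2}\le c_0$. The first bound in \eqref{eq:cons} follows from the chain rule and the triangle inequality, and it implies the bound on the $k$-th largest entry. The second follows from H\"older's inequality along the segment $[\theta,\theta']$. \qed

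\section{The largest gradient that $k$ edges can receive}\label{sec:mass}

We next show that the exponent $3/2$ is optimal, and examine what changes when the weights are confined to a bounded range. Fix $\lambda>0$. For $k\ge1$ and $\kappa\in[1,\infty]$, let
\[
M(k,\kappa)=\sup\ \sum_{e\in S}|\partial_eY_u| .
\]
The supremum runs over all graphs with $\max_eA_e\le\kappa\min_eA_e$, all training sets and labels, all nodes $u$, and all sets $S$ of at most $k$ edges.

\begin{theorem}\label{thm:mass}
For every $\lambda>0$:
\begin{enumerate}
\item[(i)] $M(k,\kappa)\asymp\min\big\{k^{1/3},\sqrt{\log(2k\kappa)}\big\}$ for all $k$ and $\kappa$.
\item[(ii)] Every graph with $n$ nodes satisfies $\|\nabla Y_u\|_1\le n^{1/3}$. For infinitely many $n$, some weighted graph of maximum degree $4$ satisfies $\|\nabla Y_u\|_1\ge n^{1/3}/36$ for suitable labels and $u$.
\end{enumerate}
The same statements hold with hard labels.
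\end{theorem}

A graph-independent bound on $\|\nabla Y_u\|_r$ with $1\le r<3/2$ would give $M(k,\infty)=O(k^{1-1/r})$, which contradicts (i). With hard binary labels, (ii) says that multiplying the conductances of a reversible chain by factors in $[\mathrm e^{-\varepsilon},\mathrm e^{\varepsilon}]$ changes the probability of hitting one set before another by at most $n^{1/3}\varepsilon$. This order is optimal.

We prove the upper bounds first and then construct two extremal families.

\subsection{Upper bounds}

H\"older's inequality and Theorem~\ref{thm:main} give $M(k,\kappa)\le c_0k^{1/3}$.

\textbf{Bounded weight ratio.} Let the weights lie in $[a,\kappa a]$ and let $|S|\le k$. The edges of $S$ with $f_e\le1/k$ contribute at most $1$ to $\sum_Sf_ed_e$. Let $S'$ be the set of the other edges. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var},
\[
\sum_{e\in S'}f_ed_e\le\frac12\Big(\sum_{e\in S'}\frac{f_e^2}{c_e\bar g_e}\Big)^{1/2}.
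\]
Put $t_*=1/(k\kappa a)$ and $t^*=k/a$. An edge with $\bar g_e\ge t^*$ contributes at most $1/k$ to the last sum. Every other edge of $S'$ has $t_*\le f_e/c_e\le\bar g_e<t^*$, so
\[
\frac{f_e^2}{c_e\bar g_e}=f_e\,\frac{g(e^+)-g(e^-)}{\bar g_e}\le f_e\int_{g(e^-)}^{g(e^+)}\frac{dt}{\max(t,t_*)} .
\]
By \eqref{eq:cut}, these terms add up to at most $\int_0^{t^*}dt/\max(t,t_*)=1+\log(k^2\kappa)$. Hence
\[
M(k,\kappa)\le1+\tfrac12\sqrt{2+\log(k^2\kappa)} .
\]

\textbf{From edges to nodes.} Keep the functions $g,h$ and the auxiliary edges of conductance $\beta$ fixed. Regard the conductances $(c'_e)_{e\in E}$ as nonnegative unknowns, with Laplacian $L'$, and impose
\[
L'h=0\ \text{ and }\ L'g=\one_u\ \text{ outside }B,\qquad \sum_{e\in E}c'_e\big(g(e^+)-g(e^-)\big)d_e=\|\nabla Y_u\|_1 .
\]
These are at most $2n+1$ linear equations, and $c'=A$ solves them. By Carath\'eodory's theorem for cones, there is a nonnegative solution with at most $2n+1$ nonzero entries.

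In the resulting graph, the component of $u$ contains a terminal, since otherwise $L'g$ would sum to $1$ over it. This component is thus a network with Green function $g$, and \eqref{eq:network} applies to it. On every other component $\langle g,L'g\rangle=0$, so no current flows. H\"older's inequality gives $\|\nabla Y_u\|_1\le c_0(2n+1)^{1/3}\le n^{1/3}$.

\subsection{Extremal graphs}

It suffices to work with hard labels. Indeed, the system \eqref{eq:opt} is invertible at $1/\beta=0$, so $Y$ and $\nabla Y$ are continuous there. Moreover, $Y$ depends on $A$ and $\beta$ only through $A/\beta$. The strict inequalities below therefore hold for any given $\lambda$, once all weights are multiplied by a small common factor.

\textbf{A cylinder.} Let $m\ge1$ be an integer, $D=m^2$ and $\xi=\pi/(4m)$. The nodes are the pairs $(x,t)\in\mathbb Z_{8m}\times\{0,\dots,D\}$ with $x+t$ even. For $t<D$, join $(x,t)$ to $(x\pm1,t+1)$ with weight $2^t\mathrm e^{\pm s}$, where $s$ is a real parameter. The training nodes are the $(x,D)$, with labels $(1+\sin\xi x)/2$, and the root is $u=(0,0)$. This graph has $8m^3$ edges, at most $8m^3$ nodes, and degrees at most $4$.

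\begin{lemma}\label{lem:cyl}
At $s=0$ we have $\|\nabla Y_u\|_1>m/18$. At $s=\pm1/(2m)$ we have $\pm(Y_u-\frac12)>\frac1{40}$.
\end{lemma}
\begin{proof}
The walk from $u$ increases $t$ with probability $2/3$, or $1$ when $t=0$, whatever $x$ and $s$ are. Its number $H$ of steps to reach $t=D$ thus satisfies $\E H\le3D$. Given the trajectory of $t$, the increments of $x$ are independent. Their characteristic function at $\xi$ is
\[
\zeta=\cos\xi+\mathrm i\tanh(s)\sin\xi
\]
for a step that increases $t$, and $\bar\zeta$ for a step that decreases it. There are exactly $D$ more steps of the first kind, so
\[
Y_u=\tfrac12+\tfrac12\,\E\big[|\zeta|^{H}\big]\sin(D\varphi),\qquad \varphi=\arctan(\tanh s\,\tan\xi).
\]
By Jensen's inequality and $\cos\xi\ge\exp(-\xi^2)$, we have $\E|\zeta|^H\ge(\cos\xi)^{3D}\ge\exp(-3\pi^2/16)>1/7$.

At $s=0$ this gives $dY_u/ds\ge D\tan(\xi)/14\ge\pi m/56>m/18$. The first claim follows because $dY_u/ds$ is a signed sum of the $\partial_eY_u$.

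Now let $s=1/(2m)$. Then $\varphi\le s\tan\xi\le s/m$. By concavity of $\arctan$, also $\varphi\ge\xi\tanh s\ge0.92\,\xi s$. Hence $D\varphi\in[0.36,0.5]$ and $Y_u-\frac12\ge\sin(0.36)/14>\frac1{40}$. Finally, $Y_u-\frac12$ is odd in $s$.
\end{proof}

\textbf{A tree.} Consider the complete binary tree of depth $D=m^2$, with unit weights, root $u$, and the leaves as training nodes.

\begin{lemma}\label{lem:tree}
For suitable labels, $\|\nabla Y_u\|_1>m/13$.
\end{lemma}
\begin{proof}
A uniformly random path $v_0,\dots,v_D$ from the root to a leaf encodes a simple random walk $X_t$ on $\mathbb Z$ started at $0$. Let $H$ be the first time that $|X_t|=m$ or $t=D$. Define $W(v_t)=\frac12+X_{\min(t,H)}/(2m)\in[0,1]$, and
\[
h(v_0)=\tfrac12,\qquad h(v_t)=\tfrac12\big(h(v_{t-1})+W(v_t)\big)\in[0,1].
\]
The values of $h$ at the two children of a node $v$ add up to $h(v)+W(v)$, which equals $2h(v)$ at the root. At the parent of $v$, the value is $2h(v)-W(v)$. So $h$ is harmonic outside the leaves, and labelling the leaves by $h$ gives $Y=h$.

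By symmetry, the edges entering depth $t$ carry the current $2^{-t}$. Thus $\|\nabla Y_u\|_1=\E\sum_t|\delta_t|$, where $\delta_t=h(v_t)-h(v_{t-1})$ and $\delta_0=0$. Since $W(v_t)-W(v_{t-1})=2\delta_t-\delta_{t-1}$, we get $\|\nabla Y_u\|_1\ge\E H/(6m)$. Finally, $\E H=\E X_H^2$ and $H+X_H^2\ge m^2$, so $\E H\ge m^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mass}}

Only the lower bounds remain. The one in (ii) follows from Lemma~\ref{lem:cyl} and $n\le8m^3$. For (i), the two-edge example gives $M(k,\kappa)\ge1/4$, which covers bounded $k$. Trees have fewer than $2^{m^2+1}$ edges, so $M(k,\kappa)\gtrsim\sqrt{\log2k}$. Cylinders have $8m^3$ edges and weight ratio $2^{m^2-1}$ at $s=0$, so $M(k,\kappa)\gtrsim\min\{k^{1/3},\sqrt{\log2\kappa}\}$. The sum of these two quantities is at least $\min\{k^{1/3},\sqrt{\log(2k\kappa)}\}$. \qed

\section{Consequences for graph learning}

\subsection{Training effectively learns few edges}

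The bounds above hold at all weights, so they apply throughout training. Consider iterates $\theta^0,\dots,\theta^T$ whose weights lie in $[a,b]$, and put $\kappa=b/a$. For unconstrained weights, put $\kappa=\infty$. Assume that for some $\eta_t\ge0$,
\begin{equation}\label{eq:move}
|\theta^T_e-\theta^0_e|\le\sum_{t<T}\eta_t\,|\partial_eF_{out}(\theta^t)|\quad\text{for all }e,\qquad\text{and let }\tau=\sum_{t<T}\eta_t .
\end{equation}
This holds for gradient descent on $\theta$ with steps $\eta_t$, with or without projection onto the box. It also holds for projected gradient descent on $A\in[a,b]^E$ with $a>0$ and steps $a^2\eta_t$.

\begin{theorem}\label{thm:reset}
Let $\tilde\theta$ agree with $\theta^T$ on the $k$ edges where $|\theta_e^T-\theta_e^0|$ is largest, and with $\theta^0$ on all other edges. Then
\[
\|Y(\theta^T)-Y(\tilde\theta)\|_\infty\lesssim G\tau\,\min\Big\{\frac1{k^{1/3}},\ \frac{\log(2k\kappa)}{k}\Big\}.
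\]
\end{theorem}
\begin{proof}
Let $x=\theta^T-\theta^0$. By \eqref{eq:move}, any $j$ of the numbers $|x_e|$ add up to at most $G\tau M(j,\kappa)$. The $j$-th largest is thus at most $G\tau M(j,\kappa)/j$. For $j=k,2k,4k,\dots$ in turn, move the edges of rank in $(j,2j]$ back to $\theta^0$ along a segment. The weights stay admissible and at most $j$ edges move, so each $Y_u$ changes by at most $G\tau M(j,\kappa)^2/j$. Summing over $j$ with Theorem~\ref{thm:mass}(i) gives the claim.
\end{proof}

Up to an error $\varepsilon$ at every node, including the test nodes, training therefore amounts to editing $O((G\tau/\varepsilon)^3)$ edges. This number depends neither on the size of the graph nor on the number of labels.

\subsection{A finite effective receptive field}

Theorem~\ref{thm:main} lets the influential edges vary with the weights. Under random weights, one fixed set suffices. Let $\theta_e=\chi_e(X_e)$, where the $X_e$ are independent standard Gaussians and the $\chi_e$ are $C^1$ with $0<\chi_e'\le\sigma$. This includes log-normal noise around arbitrary weights, and uniform weights on $[a,b]$ with $\sigma=b/a$.

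\begin{theorem}\label{thm:junta}
For every node $u$ and every $\varepsilon>0$, there is a deterministic set $J\subseteq E$ with $|J|\le64^{\sigma^2/\varepsilon^2}$ such that
\[
\E\big(Y_u-\E[Y_u\mid(\theta_e)_{e\in J}]\big)^2\le\varepsilon^2 .
\]
\end{theorem}
\begin{proof}
Let $\Phi(X)=Y_u/\sigma$ and $\Phi_e=\partial\Phi/\partial X_e$. By Theorem~\ref{thm:main}, $\sum_e\Phi_e^2\le\sum_e|\Phi_e|^{3/2}\le1/4$ pointwise. The coefficients of $\Phi$ in the orthonormal Hermite basis therefore satisfy $\sum_\alpha|\alpha|\hat\Phi_\alpha^2\le1/4$.

Put $K=\sigma^2/\varepsilon^2$, $\rho=(K2^K)^{-2}$ and $J=\{e:\|\Phi_e\|_{L^{3/2}}>\rho\}$. Then $|J|\le\rho^{-3/2}\le64^K$. Nelson's hypercontractive inequality \cite{nelson} states that $\sum_\alpha2^{-|\alpha|}\hat\psi_\alpha^2\le\|\psi\|_{L^{3/2}}^2$ for every square-integrable $\psi$. Applied to each $\Phi_e$, it gives
\[
\sum_{e\notin J}\sum_\alpha\alpha_e2^{1-|\alpha|}\hat\Phi_\alpha^2\le\sum_{e\notin J}\|\Phi_e\|_{L^{3/2}}^2\le\frac{\sqrt\rho}4 .
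\]
The error to be bounded is $\sigma^2\sum\hat\Phi_\alpha^2$, where the sum is over the $\alpha$ not supported in $J$. The terms with $|\alpha|>K$ add up to at most $1/(4K)$, and the others to at most $2^K\sqrt\rho/4=1/(4K)$. The error is thus at most $\sigma^2/K=\varepsilon^2$.
\end{proof}

\subsection{Scarcity and overfitting}

The experiments of \cite{ghanem} indicate that scarcity and overfitting are different problems. The three-halves law gives a precise relation between them. Fix the graph, the training labels and $\theta^0$. Let the outer set consist of $N$ independent pairs $(u,y)$ drawn from a distribution $\mathcal P$ on $V\times[0,1]$, and use the square loss. The risk of a predictor $\hat Y\in\R^V$ is $\mathcal R(\hat Y)=\E_{\mathcal P}(\hat Y_u-y)^2$.

\begin{theorem}\label{thm:threshold}
(i) Let $1\le r<3$, $R\ge1$, $\varepsilon,\delta\in(0,1)$ and $k=\lceil(16R/\varepsilon)^{3r/(3-r)}\rceil$. For every graph and every $\mathcal P$, if
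\[
N\ge\frac2{\varepsilon^2}\Big(k\log\frac{33n^2Rk}{\varepsilon}+\log\frac2\delta\Big),
\]
then with probability at least $1-\delta$, all $\theta$ with $\|\theta-\theta^0\|_r\le R$ satisfy $|F_{out}(\theta)-\mathcal R(Y(\theta))|\le\varepsilon$.

(ii) Let $3<r<\infty$. For infinitely many $n$, there are a graph with $n$ nodes, training labels and $\theta^0$ with the following property. For every learning rule that uses $N\le n^{1-3/r}/4$ samples, there is a $\mathcal P$ on which its expected risk is at least $1/3200$, although $\mathcal R(Y(\theta))=0$ for some $\theta$ with $\|\theta-\theta^0\|_r\le1$.
\end{theorem}
\begin{proof}
(i) Let $x=\theta-\theta^0$. Outside its $k$ largest entries, $|x_e|\le Rk^{-1/r}$. The remaining entries thus have $\ell_3$ norm at most $Rk^{1/3-1/r}\le\varepsilon/16$. Delete them, and round the $k$ largest entries towards zero to multiples of $\varepsilon/(16k)$. This moves $x$ by at most $\varepsilon/8$ in $\ell_3$, into a fixed set of at most $(33n^2Rk/\varepsilon)^k$ vectors. By \eqref{eq:cons}, $F_{out}$ and $\mathcal R$ each change by at most $\varepsilon/4$. At each vector of this set, Hoeffding's inequality shows that they differ by more than $\varepsilon/2$ with probability at most $2\exp(-N\varepsilon^2/2)$. A union bound concludes.

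(ii) Take $q=\lfloor(2m)^{r-3}\rfloor$ disjoint copies of the cylinder, and let $\theta^0$ correspond to $s=0$. Then $n\le|E|\le(2m)^r$, so $N\le q/2$. Obtain $\theta$ by choosing $s=\pm1/(2m)$ on each copy, with independent uniform signs. Then $\|\theta-\theta^0\|_r=|E|^{1/r}/(2m)\le1$. Let $\mathcal P$ draw a uniform root $u$ with the label $Y_u(\theta)$.

At least half of the roots are not sampled. By Lemma~\ref{lem:cyl}, given the sample, the label of such a root takes two equally likely values more than $1/20$ apart. Any prediction of it has expected squared error at least $1/1600$. The expected risk is therefore at least $1/3200$ on average over the signs, and hence for some choice of signs.
\end{proof}

By \eqref{eq:cons} and \eqref{eq:move}, gradient descent stays in the $\ell_{3/2}$ ball of radius $c_0G\tau$. For fixed $\tau$ and $\varepsilon$, part (i) shows that $O(\log n)$ outer labels rule out overfitting, even when all $\binom n2$ weights are learned. The graphs in (ii) have exponentially spread weights. With a bounded weight ratio, Theorem~\ref{thm:mass} shows that scarcity is stronger still.

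\section{Alleviating hypergradient scarcity}

We finally ask which changes to the model escape the law.

\textbf{Denser graphs and better placed labels.} Refining a power of the observed graph can remove the decay with distance, but Theorems~\ref{thm:main} and~\ref{thm:mass} still apply. Even on the complete graph, the hypergradients add up to at most $Gn^{1/3}$ in absolute value. The two other remedies of \cite{ghanem} work differently: graph regularization adds a signal that does not pass through $Y$, and a Graph-to-Graph model pools many small hypergradients into few parameters.

\textbf{Other losses and $p$-Laplacians.} The law does not come from the quadratic form of \eqref{eq:inner}.

\begin{proposition}
Let $p>1$, and let $\ell_i$, $i\in V_{tr}$, be $C^2$ functions with $\ell_i''>0$. Suppose that $Y$ minimizes
\[
\sum_{i\in V_{tr}}\ell_i(Y_i)+\frac1p\sum_{\{i,j\}\in E}A_{ij}|Y_i-Y_j|^p ,
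\]
and, if $p\ne2$, that $Y_i\ne Y_j$ on every edge. Put $\tilde y_i=Y_i-(p-1)\ell_i'(Y_i)/\ell_i''(Y_i)$. Then for every $u$,
\[
\|\nabla Y_u\|_{3/2}\le\frac{c_0}{p-1}\Big(\max_i\tilde y_i-\min_i\tilde y_i\Big).
\]
\end{proposition}
\begin{proof}
Give each edge the conductance $(p-1)A_{ij}|Y_i-Y_j|^{p-2}$. Join each $i\in V_{tr}$ to a terminal of value $\tilde y_i$ with conductance $\ell_i''(Y_i)$. Multiplied by $p-1$, the optimality conditions say that $Y$ is harmonic in this network. The Hessian of the objective is the Laplacian of the network restricted to $V$, which is invertible. By the implicit function theorem, $L\,\partial_eY=-L_eY/(p-1)$ on $V$, with $\partial_eY$ extended by zero on the terminals. As in Lemma~\ref{lem:grad}, $|\partial_eY_u|=f_ed_e/(p-1)$. Apply \eqref{eq:network} after rescaling the terminal values to $[0,1]$.
\end{proof}

\textbf{Directed weights.} The law does rely on the constraint $A_{ij}=A_{ji}$. Take the path $0,\dots,4m$ with unit weights, hard labels $0$ and $1$ at its ends, and $u=2m$. Then $Y_x=x/(4m)$ and $g(x)=\min(x,4m-x)/2$. If $A_{ij}$ and $A_{ji}$ are separate parameters in \eqref{eq:opt}, the computation of Lemma~\ref{lem:grad} gives
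\[
\frac{\partial Y_u}{\partial\log A_{x,x\pm1}}=\pm\frac{g(x)}{4m}.
\]
This has magnitude at least $1/8$ for all $m\le x\le3m$, so more than $n$ parameters receive a gradient of constant size. When the two directions are tied, their contributions nearly cancel and leave a magnitude of $1/(8m)$. Learning them separately can thus remove scarcity without changing the initial graph or its predictions. Like the remedies in \cite{ghanem}, it need not improve generalization.

\section{Conclusion}

With Laplacian regularization, hypergradient scarcity is present on every undirected graph. The hypergradient is bounded in $\ell_{3/2}$ independently of the graph and of the placement of the labels, and no smaller exponent has this property. The same inequality gives the condition number $n^{1/3}$, limits the number of edges that gradient descent effectively learns, and places the threshold for label complexity at $r=3$.

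Our bounds concern the size of hypergradients, so an optimizer that rescales each coordinate, such as Adam, can amplify small ones and may satisfy \eqref{eq:move} only with a large $\tau$. We leave open the case $r=3$ of Theorem~\ref{thm:threshold}, inner losses that couple several classes, and nonlinear GNNs of unbounded depth.

\end{document}
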